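# A SHARP ROUNDING RESULT FOR REMOVING THE AUXILIARY MATRIX OF A SEMIDEFINITE PROGRAM SUBCLASS, WITH APPLICATIONS TO SWIPT BEAMFORMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Ma identified separable semidefinite programs in which every matrix variable except an auxiliary one has low rank, however many constraints there are. This paper asks what it costs to restrict the auxiliary matrix too. We prove a rounding theorem that absorbs a covariance matrix into $d$ complex beamformers. The rounding raises no antenna's power, and it preserves the signals at $c<2d$ receivers that the covariance does not reach. The largest fraction of the covariance that such a rounding can always keep while remaining unbiased is exactly $1-1/(2d-c)$.

We apply this to energy maximization in simultaneous wireless information and power transfer (SWIPT) with per-antenna power constraints, $K$ users that do not cancel the energy signal, and interference limits at $J$ further single-antenna receivers. For $J<K$, the worst-case fraction of energy lost by removing the energy signal, over all array sizes, lies between $1/(K-J+1)$ and $\min\{1/(K-J),11/12\}$. For $J\ge K$ it equals one.

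***Index Terms*—** Semidefinite relaxation, rank reduction, Grothendieck inequality, per-antenna power constraints, SWIPT

## 1. INTRODUCTION

Semidefinite relaxation replaces beamformers by covariance matrices, and the ranks of these matrices tell how many beams must be transmitted. The standard rank bounds for the resulting semidefinite program (SDP) grow with the number of constraints [1, 2]. Li and Ma [3] removed this dependence for a subclass defined by matrix inequalities. Their bound, however, exempts one auxiliary matrix, which in SWIPT is the covariance of a dedicated energy signal.

There are cases where this matrix is known to be dispensable, provided that the users do not cancel the energy signal. Xu, Liu and Zhang [4] showed that it vanishes under a total power constraint, for generic channels. Attiah and Yu [5] showed that $\sqrt{K^2+q}$ beams suffice for $K$ users and a metric involving $q$ quadratic terms. With $n$ per-antenna power constraints (PAPCs), this count removes the energy signal only when $n$ is at most about $2K$.

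Approximate rank reduction has also been studied. For a positive semidefinite objective and diagonal constraints alone, rank $d$ loses a fraction $\Theta(1/d)$ in the worst case [6, 7]. Related bounds hold at every local maximum [8]; see also [9]. General constraints can be preserved up to logarithmic factors [10]. We know of no constant-factor guarantee that keeps both PAPCs and signal-to-interference-and-noise ratio (SINR) constraints exactly.

In this paper we consider the following member of the subclass in [3]:

$$
\begin{aligned}
f^\star=\max\ \ &\mathrm{Tr}(GS)\\
\text{s.t.}\ \ &h_k^HW_kh_k\ge\gamma_k\big(h_k^H(S-W_k)h_k+\sigma_k^2\big),\quad k=1,\dots,K,\\
&\mathrm{Tr}(F_iS)\le P_i,\quad i=1,\dots,p,\\
&S=W_1+\dots+W_K+\Phi,\qquad W_1,\dots,W_K,\Phi\succeq0 .
\end{aligned}\tag{1}
$$

Here $G\succeq0$, $h_k\in\mathbb C^n$ and $\gamma_k,\sigma_k^2>0$. Each $F_i$ is a nonnegative combination of $e_1e_1^T,\dots,e_ne_n^T$ and $a_1a_1^H,\dots,a_Ja_J^H$, where the $e_i$ are coordinate vectors and the $a_j$ are the channels of $J$ protected receivers. Thus $J=0$ already covers any mixture of per-antenna, per-group and total power constraints. We assume throughout that (1) is feasible and that $\sum_iF_i\succ0$. With PAPCs only, (1) is problem (16) of [3] with the no-cancellation SINR (14) of that paper.

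Let $f_r$ be the optimal value of (1) when every $W_k$ has rank one and $\mathrm{rank}(\Phi)\le r$. The tightness result of [3] says that $f_n=f^\star$. Our findings at the other end can be summarized as follows: *If $J<K$, imposing $\Phi=0$ loses at most a fraction $\min\{1/(K-J),11/12\}$ of $f^\star$, irrespective of $n$ and $p$, and the loss can approach $1/(K-J+1)$. If $J\ge K$, almost everything can be lost.* The next section proves the underlying rounding theorem and the optimality of its constant. Section 3 treats problem (1).

## 2. MAIN RESULT

We regard complex matrices as a real Euclidean space with $\langle A,B\rangle=\mathrm{Re}\,\mathrm{Tr}(A^HB)$ and norm $\|\cdot\|$. The $i$th row of $A$ is $A_{(i)}$, and $\Pi_{\mathcal E}$ is the orthogonal projector onto $\mathcal E$. For a complex subspace $\mathcal U\subseteq\mathbb C^n$, let $\mathcal U^d$ be the set of $n\times d$ matrices with all columns in $\mathcal U$.

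**Theorem 1** *Let $d\ge1$ and $c\ge0$ be integers with $m=2d-c\ge1$. Let $\mathcal U\subseteq\mathbb C^n$ have codimension at most $c$, let $B_0\in\mathbb C^{n\times d}$, and let $\Phi\succeq0$ have its range in $\mathcal U$. Put $S_0=B_0B_0^H+\Phi$ and*

$$\mathcal B=\{B\in B_0+\mathcal U^d:\ [BB^H]_{ii}\le[S_0]_{ii}\ \text{for all } i\}.$$

*a) There is a random matrix $B$, taking finitely many values in $\mathcal B$, such that*

$$\mathbb E[B]=B_0,\qquad \mathbb E[BB^H]\succeq B_0B_0^H+\Big(1-\frac1m\Big)\Phi .$$

*b) For every $G\succeq0$, some $B\in\mathcal B$ satisfies $\mathrm{Tr}(GBB^H)\ge\max\{1-\frac1m,\frac1{12}\}\,\mathrm{Tr}(GS_0)$.*

*c) For every such pair $(d,c)$, the constant $1-1/m$ in a) cannot be replaced by a larger constant independent of $n$.*

We will keep the auxiliary matrix as a variable, discount its contribution to the objective, and examine a maximizer. The use of second-order optimality to obtain Grothendieck-type bounds follows [8]. The test directions there are projected row by row and need not stay in $\mathcal U^d$. The next lemma supplies directions that do. Call $T$ *tangent* at $X$ if $\langle T_{(i)},X_{(i)}\rangle=0$ for all $i$.

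**Lemma 1** *Let $\mathcal U\subseteq\mathbb C^n$ have codimension at most $c$, and let $X\in\mathbb C^{n\times D}$. For each nonzero row put $Y_i=e_iX_{(i)}/\|X_{(i)}\|$. Let $\mathcal E\subseteq\mathcal U^D$ be a real subspace of dimension $c+\nu$, where $\nu\ge2$, such that $\sum_i\|\Pi_{\mathcal E}Y_i\|^2\le1$. Then some $T\in\mathcal U^D$ is tangent at $X$ and satisfies $\|T\|=1$ and $\|\Pi_{\mathcal E}T\|^2\ge1-1/\nu$.*

*Proof of Lemma 1:* The $Y_i$ are orthonormal. Let $\mathcal N$ be their real span, let $\Pi$ be the $n\times n$ projector onto $\mathcal U$, and let $\mathcal R=\Pi\mathcal N$. We claim that some unit $E\in\mathcal E$ has $\|\Pi_{\mathcal R}E\|^2\le1/\nu$.

Suppose not. Then $\Pi_{\mathcal R}\mathcal E$ has dimension $c+\nu$. Each of its nonzero elements $Z=\Pi_{\mathcal R}E$ satisfies $\|Z\|^2=\langle E,Z\rangle\le\|E\|\,\|\Pi_{\mathcal E}Z\|$, so

$$\nu\|\Pi_{\mathcal E}Z\|^2\ge\nu\|Z\|^4/\|E\|^2>\|Z\|^2 .$$

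Choose a subspace $\mathcal N_0\subseteq\mathcal N$ that $\Pi$ maps bijectively onto $\Pi_{\mathcal R}\mathcal E$, and consider the positive semidefinite form

$$q(Y)=\|(I-\Pi)Y\|^2+\nu\|\Pi_{\mathcal E}Y\|^2 .$$

Since $\Pi_{\mathcal E}Y=\Pi_{\mathcal E}(\Pi Y)$, we have $q(Y)>\|Y\|^2$ on $\mathcal N_0\setminus\{0\}$. The trace of $q$ on $\mathcal N$ therefore exceeds $c+\nu$. But this trace is

$$\sum_iq(Y_i)\le\sum_i[I-\Pi]_{ii}+\nu\le c+\nu .$$

This contradiction proves the claim.

For such an $E$, let $T_0=E-\Pi_{\mathcal R}E$. It lies in $\mathcal U^D$ and is orthogonal to $\Pi\mathcal N$, hence to $\mathcal N$. Also $\langle E,T_0\rangle=\|T_0\|^2\ge1-1/\nu$. Take $T=T_0/\|T_0\|$. ■

*Proof of Theorem 1:* We proceed in four steps.

*Step 1: A discounted problem.* Fix $G\succeq0$, $L\in\mathbb C^{n\times d}$ and $0<\rho<1$. For $X=[B,V]$ with $B\in B_0+\mathcal U^d$ and $V\in\mathcal U^n$, define

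$$\phi(X)=\langle L,B\rangle+\langle B,GB\rangle+\rho\langle V,GV\rangle,\qquad s_i(X)=\|X_{(i)}\|^2-[S_0]_{ii}.$$

For $\tau\ge1$, we maximize $\phi(X)-\tau^{-1}\sum_i\exp(\tau s_i(X))$ over this affine space. The penalty is at least $\frac\tau2\sum_i\max\{s_i,0\}^2$, which grows quartically, so a maximizer $X_\tau$ exists. Comparison with $X_0=[B_0,\Phi^{1/2}]$ gives

$$\phi(X_\tau)-\frac\tau2\sum_i\max\{s_i(X_\tau),0\}^2\ \ge\ \phi(X_0)-\frac n\tau .$$

Hence the $X_\tau$ are bounded, and every limit point $[B,V]$ as $\tau\to\infty$ satisfies

$$B\in\mathcal B,\qquad \phi([B,V])\ge\phi(X_0).\tag{2}$$

Now fix $\tau$, write $X=X_\tau=[B,V]$, and let $\Lambda=\mathrm{Diag}(\exp(\tau s_i(X)))\succ0$. For $T=[T_1,T_2]\in\mathcal U^{d+n}$, first- and second-order optimality give

$$\tfrac12\langle L,T_1\rangle+\langle T_1,GB\rangle+\rho\langle T_2,GV\rangle=\langle T,\Lambda X\rangle,\tag{3}$$

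$$\langle T_1,GT_1\rangle+\rho\langle T_2,GT_2\rangle\le\langle T,\Lambda T\rangle\quad\text{if $T$ is tangent at $X$}.\tag{4}$$

When using (3) and (4) we may assume $\Lambda=I$. Indeed, multiply $X$, $T$ and $\mathcal U$ by $\Lambda^{1/2}$, and replace $G$ and $L$ by $\Lambda^{-1/2}G\Lambda^{-1/2}$ and $\Lambda^{-1/2}L$. This preserves codimension, tangency and each term of $\phi$.

Suppose $V\ne0$, and let $u$ be any nonzero column of $V$, normalized to unit length. Taking $T_1=0$ in (3) gives

$$\langle T_2,V\rangle=\rho\langle T_2,GV\rangle,\qquad u^Hx=\rho\,u^HGx\quad(x\in\mathcal U).$$

In particular, $\|V\|^2=\rho\langle V,GV\rangle$ and $\rho\,u^HGu=1$. The Cauchy–Schwarz inequality for $G$ then yields

$$\langle T_2,V\rangle^2\le\rho\|V\|^2\langle T_2,GT_2\rangle,\qquad |u^Hx|^2\le\rho\,x^HGx .$$

For a unit tangent $T\in\mathcal U^{d+n}$, put $\alpha=\langle T_1,GT_1\rangle$ and $\beta=\langle T_2,V\rangle^2/\|V\|^2$. Together with (4), these inequalities give

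$$\|u^HT_1\|^2\le\rho\alpha,\qquad \alpha+\beta\le1.\tag{5}$$

*Step 2: Part a).* For $m=1$ take $B=B_0$. Let $m\ge2$ and $\rho<1-1/m$, and suppose $V\neq0$. The space $\mathcal E=\{[u\xi,0]:\xi\in\mathbb C^{1\times d}\}$ has real dimension $2d=c+m$, and $\|\Pi_{\mathcal E}Y_i\|^2\le|u_i|^2$. Lemma 1 and (5) give

$$1-1/m\le\|u^HT_1\|^2\le\rho,$$

a contradiction. Thus $V=0$ for every $\tau$. Using (2) and letting $\rho\uparrow1-1/m$, we obtain

$$\max_{B\in\mathcal B}\ \langle L,B\rangle+\langle G,BB^H\rangle\ \ge\ \langle L,B_0\rangle+\big\langle G,\,B_0B_0^H+(1-\tfrac1m)\Phi\big\rangle.\tag{6}$$

Since $\mathcal B$ is compact, the set

$$\mathcal C=\mathrm{conv}\{(B,BB^H):B\in\mathcal B\}-\{(0,Z):Z\succeq0\}$$

is closed and convex. A linear functional $(L,G)$, with $G$ Hermitian, is bounded above on $\mathcal C$ only if $G\succeq0$. By (6), no functional strictly separates $(B_0,\,B_0B_0^H+(1-1/m)\Phi)$ from $\mathcal C$. This point therefore belongs to $\mathcal C$, which proves a).

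*Step 3: Part b).* For $m\ge2$ this follows from a). For $m=1$, take $L=0$ and $\rho=1/4$. We show that every $X=X_\tau$ satisfies

$$\rho\langle V,GV\rangle\le2\langle B,GB\rangle.\tag{7}$$

We may assume $V\ne0$. The space $\mathcal E=\{[u\xi,tV]:\xi\in\mathbb C^{1\times d},\,t\in\mathbb R\}$ has dimension $2d+1=c+2$, and

$$\sum_i\|\Pi_{\mathcal E}Y_i\|^2=\sum_i\frac{|u_i|^2\|B_{(i)}\|^2+\|V_{(i)}\|^4/\|V\|^2}{\|B_{(i)}\|^2+\|V_{(i)}\|^2}.$$

If the column defining $u$ is drawn with probability proportional to its squared norm, then $\mathbb E|u_i|^2=\|V_{(i)}\|^2/\|V\|^2$, and this sum has mean one. Fix a column for which it is at most one.

Lemma 1 with $\nu=2$ and (5) give a unit tangent $T$ with

$$\alpha/4+\beta\ge1/2\ge(\alpha+\beta)/2 .$$

Hence $\alpha\le2\beta$ and $\beta>0$. Tangency and (3) imply

$$\langle T_2,V\rangle=-\langle T_1,B\rangle=-\langle T_1,GB\rangle,$$

so $\beta\|V\|^2\le\alpha\langle B,GB\rangle$. Since $\|V\|^2=\rho\langle V,GV\rangle$, this proves (7). At a limit point, (2) and (7) give $\langle B,GB\rangle\ge\phi(X_0)/3\ge\mathrm{Tr}(GS_0)/12$.

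*Step 4: Part c).* Let $\omega_1,\dots,\omega_{2d}$ be a real orthonormal basis of $\mathbb C^{1\times d}$, and let $M\ge2$ be an integer. The matrix $B_0$ consists of

- $Mm$ *main* rows $M^{2l}\omega_k$, for $1\le l\le M$ and $1\le k\le m$;
- $c$ *extra* rows $M^{2M+1}\omega_k$, for $m<k\le2d$.

Let $\mathcal U$ be the space of vectors in which every extra coordinate equals the average of the main coordinates. It has codimension $c$ and contains the all-one vector $\mathbf 1$. Take $\Phi=\mathbf 1\mathbf 1^T$.

Suppose a) holds with a constant $\kappa$. Let $y$ be the average of the main rows of $B-B_0$, and put $y_k=\langle\omega_k,y\rangle$ and $\mu=\mathbb E\|y\|^2$. Since $\mathbb E[(B-B_0)(B-B_0)^H]\succeq\kappa\Phi$, we have $\mu\ge\kappa$.

Consider a row $R\omega_k$ of $B_0$. Let $\delta$ be the corresponding row of $B-B_0$, and let $t=\langle\omega_k,\delta\rangle$. We have $2Rt+\|\delta\|^2\le1$ and $\mathbb Et=0$. Therefore

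$$\mathbb E\|\delta\|^2\le1,\qquad \mathbb E|t|=2\,\mathbb E\max\{t,0\}\le1/R,\qquad\|\delta\|\le3R.\tag{8}$$

In particular, $\mu\le1$ and $\|y\|\le3M^{2M}$. For an extra row $\delta=y$, so (8) gives

$$\mathbb Ey_k^2\le3/M\qquad(k>m).\tag{9}$$

For a main row, where $R=M^{2l}$, split the expectation according to whether $\|y\|\le R/M$, $\|y\|>RM$, or neither. Call the last event $A_l$. By (8),

$$\mathbb E|y_kt|\le\frac1M+\frac3M+\big(\mathbb E[\|y\|^21_{A_l}]\big)^{1/2}.$$

The events $A_l$ are disjoint, so the average of this bound over the main rows is at most $5/\sqrt M$.

Now $\mu$ is the average, over the main rows, of $\mathbb E\langle y-y_k\omega_k,\delta\rangle+\mathbb E[y_kt]$. By the Cauchy–Schwarz inequality and (9),

$$\mu\le\Big(\mu-\frac1m\sum_{k\le m}\mathbb Ey_k^2\Big)^{1/2}+\frac5{\sqrt M}\le\Big(\big(1-\tfrac1m\big)\mu+\frac{3c}M\Big)^{1/2}+\frac5{\sqrt M}.$$

Letting $M\to\infty$ gives $\kappa\le\limsup\mu\le1-1/m$. ■

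## 3. APPLICATIONS

In this section we return to problem (1), and write $H=[h_1,\dots,h_K]$.

### 3.1. SWIPT with Few or No Energy Beams

**Theorem 2** *Consider problem (1), and let $r\ge0$ be an integer with $m=K+2r-J\ge1$. Then*

$$f_r\ \ge\ \max\Big\{1-\frac1m,\ \frac1{12}\Big\}\,f^\star .$$

*Moreover, let $S$ be the total covariance of any feasible point. Then $(1-1/m)S\preceq\bar S$, where $\bar S$ is a convex combination of total covariances of feasible points with rank-one $W_k$ and $\mathrm{rank}(\Phi)\le r$.*

*Proof of Theorem 2:* Take a feasible point with total covariance $S$. We first make its energy signal invisible to the users. Consider the matrices $B_0=[b_1,\dots,b_K]$ such that

$$\Phi_0:=S-B_0B_0^H\succeq0,\qquad|h_k^Hb_k|^2\ge h_k^HW_kh_k\quad\text{for all }k.$$

They form a compact set. It is nonempty, because the known choice [11]

$$b_k=W_kh_k/(h_k^HW_kh_k)^{1/2}$$

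satisfies $b_kb_k^H\preceq W_k$ and preserves the signal power.

Choose $B_0$ in this set to maximize $\sum_k|h_k^Hb_k|^2$. If $h_k^H\Phi_0h_k>0$ for some $k$, the same formula with $b_kb_k^H+\Phi_0$ in place of $W_k$ would increase the sum. Hence $\Phi_0H=0$. The point $(\{b_kb_k^H\},\Phi_0)$ is feasible, since $S$ is unchanged and no signal power has decreased.

Let $Q=[I,a_1,\dots,a_J]^H$. The subspace $\mathcal U=Q(\ker H^H)$ of $\mathbb C^{n+J}$ has codimension at most $c=K+J$. Apply Theorem 1 with $d=K+r$ to the matrices $Q[B_0,0]$ and $Q\Phi_0Q^H$, noting that $2d-c=m$.

Every element of $\mathcal B$ has the form $QB$, where

$$H^HB=[H^HB_0,0],\qquad[BB^H]_{ii}\le S_{ii},\qquad a_j^HBB^Ha_j\le a_j^HSa_j .$$

Use the first $K$ columns of $B$ as the users' beamformers and the remaining $r$ as energy beams. The first relation preserves every SINR. The other two give $\mathrm{Tr}(F_iBB^H)\le P_i$.

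Part a) of Theorem 1 now gives the second assertion. Part b), applied to an optimal point with the objective matrix $\mathrm{Diag}(G,0)$, gives the first. ■

The second assertion is useful when the energy receivers have individual demands. Time sharing delivers at least a fraction $1-1/m$ of the original energy to all of them, while the SINR, power and interference constraints hold in every slot.

### 3.2. A Lower Bound on the Loss

The next construction shows that the guarantee for $r=0$ is nearly the best possible, even with one energy receiver and orthogonal channels.

**Theorem 3** *Let $K\ge1$, $0\le J\le K$ and $\eta>0$, and let $\gamma_1,\dots,\gamma_K>0$ be arbitrary. There is an instance of (1) with $n=2K+1$ antennas, PAPCs, $J$ constraints $a_j^HSa_j\le0$ and $G=gg^H$, in which the vectors $h_k$, $a_j$ and $g$ are orthonormal, $f^\star>0$, and*

$$f_0\le\Big(\frac{K-J}{K-J+1}+\eta\Big)f^\star .$$

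*Proof of Theorem 3:* Put $m=K-J$ and $\jmath=\sqrt{-1}$. Index the antennas by $0,\pm1,\dots,\pm K$, and define

$$u_k=\frac{e_k+e_{-k}}{\sqrt2},\qquad v_k=\frac{e_k-e_{-k}}{\sqrt2},\qquad z=\sum_{k=1}^K(v_k-\jmath u_k).$$

For small $\epsilon>0$, let $U=\exp\big(\epsilon(e_0z^H-ze_0^H)\big)$, which is unitary. The channels are

$$
\begin{aligned}
h_k&=Uu_k=u_k+\jmath\epsilon e_0+O(\epsilon^2),&&1\le k\le K,\\
a_{k-m}&=Uv_k=v_k+\epsilon e_0+O(\epsilon^2),&&m<k\le K,\\
g&=Ug_0=g_0+O(\epsilon),&&g_0=\frac{e_0+v_1+\dots+v_m}{\sqrt{m+1}}.
\end{aligned}
$$

They are orthonormal. All implied constants depend on $K$ only.

Set $t=\epsilon^2$ and $\sigma_k^2=1/\gamma_k$, and give antenna $i$ the budget $[HH^H+t^2gg^H]_{ii}$. The point $W_k=h_kh_k^H$, $\Phi=t^2gg^H$ is feasible, so $f^\star\ge t^2$.

Now let $B=[b_1,\dots,b_K]$ be feasible beamformers with $\Phi=0$. The SINR constraints force $|h_k^Hb_k|\ge1$. After rotating phases, we may assume that $h_k^Hb_k\ge1$. Write $B=H+t\Delta$ with $\Delta=[\delta_1,\dots,\delta_K]$. Then

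$$\langle h_k,\delta_k\rangle\ge0,\qquad2\langle H_{(i)},\Delta_{(i)}\rangle+t\|\Delta_{(i)}\|^2\le t|g_i|^2 .$$

Summing the second inequality over $i$ gives $2\sum_k\langle h_k,\delta_k\rangle+t\|\Delta\|^2\le t$. Also, the numbers $\langle H_{(i)},\Delta_{(i)}\rangle$ have a nonnegative sum, and the $i$th is at most $t|g_i|^2/2$. Consequently

$$\|\Delta\|\le1,\qquad|\langle h_k,\delta_k\rangle|\le\epsilon^2/2,\qquad|\langle H_{(i)},\Delta_{(i)}\rangle|\le\epsilon^2/2.\tag{10}$$

Rows $k$ and $-k$ of $H$ equal $1/\sqrt2$ in position $k$ and zero elsewhere, up to $O(\epsilon^2)$. The last bound in (10) therefore gives

$$\mathrm{Re}(u_k^T\delta_k)=O(\epsilon^2),\qquad\mathrm{Re}(v_k^T\delta_k)=O(\epsilon^2).\tag{11}$$

Since $\langle h_k,\delta_k\rangle=\mathrm{Re}(u_k^T\delta_k)+\epsilon\,\mathrm{Im}(e_0^T\delta_k)+O(\epsilon^2)$, the middle bound gives

$$\mathrm{Im}(e_0^T\delta_k)=O(\epsilon).\tag{12}$$

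For $k>m$, the interference constraint implies $a_{k-m}^H\delta_k=0$. With (11), this gives

$$\mathrm{Re}(e_0^T\delta_k)=O(\epsilon).\tag{13}$$

The number $\sqrt{m+1}\,g_0^T\delta_k$ is the sum of the $m+1$ coordinates of $\delta_k$ along the real orthonormal vectors $e_0,v_1,\dots,v_m$. By (12), one term of its imaginary part is $O(\epsilon)$. One term of its real part is also $O(\epsilon)$, by (11) if $k\le m$ and by (13) otherwise. Applying the Cauchy–Schwarz inequality to the other $m$ terms of each part, we get

$$|g^H\delta_k|^2\le\frac m{m+1}\|\delta_k\|^2+O(\epsilon).$$

Finally, $g^HH=0$, so the harvested energy is

$$t^2\|g^H\Delta\|^2\le\Big(\frac m{m+1}+O(\epsilon)\Big)t^2 .$$

Taking $\epsilon$ small completes the proof. ■

### 3.3. The Worst-Case Value of the Energy Signal

Theorems 2 and 3 combine as follows. For $J>K$, use the instance with $K$ protected receivers and repeat one of them.

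**Corollary 1** *For $K\ge1$, let $\ell(K,J)$ be the supremum of $1-f_0/f^\star$ over all instances of (1) with $K$ users, $J$ protected receivers and $f^\star>0$. Then*

$$\frac1{K-J+1}\le\ell(K,J)\le\min\Big\{\frac1{K-J},\frac{11}{12}\Big\}\quad\text{if }J<K,$$

*and $\ell(K,J)=1$ if $J\ge K$.*

Thus the gain from an energy signal is uniformly bounded exactly when the users outnumber the protected receivers. Under PAPCs alone, with $K\ge2$, the supremum of the gain $f^\star/f_0$ lies between $1+1/K$ and $1+1/(K-1)$. With one user and three antennas the gain can already approach two, whereas a total power constraint allows no gain [4].

**Remark 1** For $J=0$, the order $1/(K+r)$ of the loss in Theorem 2 is correct for every $r$. For each $D$, there are real matrices $A\succeq0$ for which restricting

$$\max\{\mathrm{Tr}(AS):S\succeq0\text{ real},\ S_{ii}\le1\}$$

to rank $D$ multiplies the optimum by a factor arbitrarily close to $\frac2D\big(\Gamma(\frac{D+1}2)/\Gamma(\frac D2)\big)^2=1-\Theta(1/D)$ [6, 7]. Take $D=2(K+r)$ and $G=\mathrm{Diag}(A,0)$, and serve each user by its own additional antenna. The claim follows because the real part of a covariance of rank at most $K+r$ has rank at most $D$.

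**Remark 2** Suppose instead that the users cancel the energy signal. Theorem 3 still holds, since $f_0$ is unchanged and $f^\star$ cannot decrease. Theorem 2 does not. Take $n=K=2$, $h_{1,2}=(1,\pm1)^T$, $\gamma_k=4$, $\sigma_k^2=1/2$, $G=e_1e_1^T$, and antenna budgets $P\ge1$ and $1$. The design $b_k=h_k/\sqrt2$, $\Phi=(P-1)e_1e_1^T$ harvests $P$. When $\Phi=0$, the moduli $x_1,x_2$ of the beamformers' first entries satisfy $x_1+1\ge2(x_2-1)$ and $x_2+1\ge2(x_1-1)$. Hence $x_1+x_2\le6$, and $f_0\le36$ for every $P$.

## 4. CONCLUSIONS

We studied how far the low-rank result of [3] extends to the matrix that it leaves unrestricted. An auxiliary covariance supported on a subspace of codimension $c<2d$ can be absorbed into $d$ beamformers, with optimal unbiased constant $1-1/(2d-c)$. For SWIPT with PAPCs and no energy signal cancellation, this determines the worst-case loss from removing the energy signal as $1/K+O(1/K^2)$. It also shows that $K$ interference constraints, and no fewer, destroy every constant-factor guarantee.

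Our guarantees concern existence, and we have not bounded the time needed to compute the rounding. The exact value of $\ell(K,J)$ within the interval of Corollary 1 also remains open.

## 5. REFERENCES

[1] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, no. 2, pp. 339–358, 1998.

[2] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 2, pp. 664–678, 2010.

[3] Q. Li and W.-K. Ma, "A new low-rank solution result for a semidefinite program problem subclass with applications to transmit beamforming optimization," in *Proc. IEEE ICASSP*, 2016.

[4] J. Xu, L. Liu, and R. Zhang, "Multiuser MISO beamforming for simultaneous wireless information and power transfer," *IEEE Trans. Signal Process.*, vol. 62, no. 18, pp. 4798–4810, 2014.

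[5] K. M. Attiah and W. Yu, "How many simultaneous beamformers are needed for integrated sensing and communications?" *IEEE Trans. Inf. Theory*, accepted 2026, arXiv:2507.14982.

[6] J. Briët, F. M. de Oliveira Filho, and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint," in *Proc. ICALP*, 2010, arXiv:0910.5765.

[7] J. Briët, H. Buhrman, and B. Toner, "A generalized Grothendieck inequality and nonlocal correlations that require high entanglement," *Commun. Math. Phys.*, vol. 305, pp. 827–843, 2011.

[8] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," in *Proc. COLT*, 2017, arXiv:1703.08729.

[9] "The Grothendieck landscape for a class of SDPs," preprint, arXiv:2612.40367.

[10] A. M.-C. So, Y. Ye, and J. Zhang, "A unified theorem on SDP rank reduction," *Math. Oper. Res.*, vol. 33, no. 4, pp. 910–920, 2008.

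[11] X. Liu, T. Huang, N. Shlezinger, Y. Liu, J. Zhou, and Y. C. Eldar, "Joint transmit beamforming for multiuser MIMO communications and MIMO radar," *IEEE Trans. Signal Process.*, vol. 68, pp. 3929–3944, 2020.
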